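# Self-similar Kohonen Networks on Flat Tori Converge to a Lattice for Every Learning Parameter in (0, 1)

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A self-similar network is a set of N points trained by a Kohonen rule on randomly transformed copies of itself. Clippingdale and Wilson (1996) gave a convergence theorem for such a network on the circle, for a suitably small learning parameter, and observed in simulations that networks on the two-dimensional torus become lattices. We prove convergence on every flat torus, in every dimension, for every N and every constant learning parameter 0 < α < 1. The translations are independent and uniform, and ties between coincident units are broken by index. From any initial state, the network almost surely approaches the translates of a single lattice, and its expected distance from a lattice decays exponentially. The asymptotic contraction factor per iteration is at most (α³ + (1 − α)³)^{1/3}, whatever the size or dimension of the network. We determine this factor exactly for almost every initial state, outside a finite set of values of α depending on N.*

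**Keywords**—Self-similarity, Kohonen learning rule, Almost sure convergence, Lattices, Controllability.

## 1. INTRODUCTION: LEARNING LATTICES

Whether a local learning rule can produce exact global order is a basic question about the networks of Kohonen (1984). When the inputs come from a fixed density and the learning parameter is constant, the order is only approximate. A one-dimensional map becomes monotone (Cottrell & Fort, 1987), but its units continue to fluctuate. Without neighbourhood interactions, and under a convexity assumption on the support of the inputs, the multidimensional algorithm is uniformly ergodic (Bouton & Pagès, 1997). The almost sure convergence theorems surveyed by Cottrell et al. (1998) require the learning parameter to decrease to zero.

Clippingdale and Wilson (1996) found that matters are different when the input is a randomly translated copy of the network, because the fluctuations in shape then vanish as the network becomes regular. Their Theorem 2 states that, on the circle, there is a constant learning parameter for which the units become equally spaced with probability 1. We know of no later strengthening of it. Their experiments raise three questions:

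1. Must the learning parameter be small? Their argument needs a bound that depends on the number of units and also on the smallest gap, which changes during a run. Their simulations converge for much larger values.
2. Does convergence hold in higher dimensions? They observed it on the two-dimensional torus for up to 32 units, without proof.
3. How quickly does the irregularity finally decay?

This paper addresses all three. We keep the outline of their proof: approach a regular state, remain near it with positive probability, and repeat the attempt if necessary. We also use their observation that, near such a state, most steps are averaging steps and the probability of disruption is at most proportional to the irregularity. The main new work is to show that a lattice can be approached from every state. For this we treat the translations as controls, a standard device for Markov chains (Meyn & Tweedie, 1993, Chapter 7). One step selects a family of states of maximal dimension, in the spirit of the accessibility argument of Krener (1974).

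Section 2 defines the network. Section 3 characterises its regular states and presents the convergence theorem, which is proved in the Appendix. Section 4 lists what remains open.

## 2. NETWORK STRUCTURE AND LEARNING RULE

Let $\Lambda$ be a full-rank lattice in $\mathbb R^d$, $d\ge1$, and let $\mathbb T=\mathbb R^d/\Lambda$. A *state* is a list $x=(x_1,\dots,x_N)\in\mathbb T^N$ of the positions of $N\ge2$ units. We write $X$ for the corresponding multiset, which we also regard as a $\Lambda$-periodic multiset in $\mathbb R^d$.

Given a translation $\theta$, unit $i$ supplies the input $x_i+\theta$. Let $x_i+u_i$ be the point of $X$ nearest to this input, and let $\sigma(i)$ be the unit at that point. We call $\theta-u_i$ the *residual* of the input. All units are updated together:

$$x_j'=x_j+\alpha\sum_{i:\,\sigma(i)=j}(\theta-u_i),\qquad 0<\alpha<1. \tag{1}$$

The process $x(n)$ is obtained by applying (1) with independent translations $\theta(n)$, uniform on $\mathbb T$.

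Ties between distinct points have probability zero. If several units occupy the nearest point, the one with the lowest index wins. Some such convention is needed for a theorem about all initial states: the original rule discards tied inputs, so that coincident units never move. The Note at the end of the Appendix treats that version.

A *lattice configuration* is a state whose units occupy the $N$ points of a coset of a subgroup $G\subset\mathbb T$ of order $N$. There are finitely many such subgroups, since each lies in $N^{-1}\Lambda/\Lambda$. On the circle, the lattice configurations are the equally spaced states. We measure irregularity by

$$\Phi(x)=\min_y\Big(\sum_{i}\operatorname{dist}(x_i,y_i)^2\Big)^{1/2}, \tag{2}$$

where $y$ ranges over all lattice configurations.

## 3. PERIODIC NETWORKS IN ANY DIMENSION

### 3.1. Characterisation of the Regular States

In a lattice configuration, almost every $\theta$ gives each unit one input, all with the same residual. The configuration is therefore merely translated, as Clippingdale and Wilson noted. We shall need a converse. Its proof uses the least-squares optimality of the Voronoi partition (Lloyd, 1982).

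**THEOREM 1.** *If the units are distinct and $\sigma$ is a bijection for almost every $\theta$, then the state is a lattice configuration.*

*Proof.* Let $x_j+C_j$ be the Voronoi cell of $x_j$ in $\mathbb R^d$, and put $I_j=\int_{C_j}|y|^2dy$. For almost every $\theta$, this cell contains exactly one point of $X+\theta$. Equivalently, the sets $p-C_j$, $p\in X$, tile $\mathbb R^d$. Comparing this tiling with the Voronoi tiling gives

$$\sum_i I_i=\int_{\mathbb T}\operatorname{dist}(y,X)^2dy\le NI_j. \tag{3}$$

Summing over $j$ shows that equality holds for every $j$. Hence $p-C_j$ is the Voronoi cell of $p$, and all cells are translates of one polytope. The neighbours of a point are its reflections in the facets of its cell, so every vector joining two neighbours is a period of $X$. Any two points are connected by a chain of neighbours. Thus every vector in $X-X$ is a period, and $X$ is a coset of a group. □

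### 3.2. Convergence Properties

For an integer $q\ge2$ and a nontrivial finite abelian group $G$, define

$$\kappa_q=\big|(1-\alpha)^q-(-\alpha)^q\big|^{1/q},\qquad \kappa(G)=\max_{0\ne g\in G}\kappa_{\operatorname{ord}(g)}. \tag{4}$$

**THEOREM 2.** *Fix any flat torus $\mathbb T$, any $N\ge2$ and any $\alpha\in(0,1)$. The process of Section 2 has the following properties, from every initial state.*

*(i) With probability 1, there are a subgroup $G\subset\mathbb T$ of order $N$, an enumeration $g_1,\dots,g_N$ of $G$, and translations $b(n)$ such that $x_i(n)-b(n)\to g_i$ for every $i$.*

*(ii) There are constants $C_1,c_1>0$, depending only on $\mathbb T$, $N$ and $\alpha$, such that $E[\Phi(x(n))]\le C_1e^{-c_1n}$ for all $n$.*

*(iii) With probability 1, the following limit exists and satisfies*

$$\lim_{n\to\infty}\Phi(x(n))^{1/n}\le\kappa(G)\le\big(\alpha^3+(1-\alpha)^3\big)^{1/3}. \tag{5}$$

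*Moreover, there is a finite set $\mathcal E_N$, depending only on $N$, such that for $\alpha\notin\mathcal E_N$ and Lebesgue-almost every initial state, the first inequality in (5) is almost surely an equality.*

### 3.3. Discussion

The contraction factor in equation (A.29) of Clippingdale and Wilson (1996) tends to 1 as $N$ grows. For their example with $N=32$ and $\alpha=0.1$, it is about $0.998$. Here the asymptotic factor is at most $\kappa_{32}<0.9$. Since the last bound in (5) does not involve $N$, the final contraction does not become arbitrarily slow in large networks.

The proof makes no use of the mean drift, and this is why $\alpha$ need not be small. Its mechanism is that a close pair of units can be held still while the others move past it. A very close pair can therefore be steered around the torus and used to rearrange the remaining units. The harder part is to exclude a collection of states in which the network could remain for ever, bounded away from both collisions and lattices.

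## 4. CONCLUSIONS: EXACT ORDER WITHOUT ANNEALING

Under uniform translations of a flat torus, a self-similar network converges to a lattice for every constant learning parameter in $(0,1)$. In particular, the behaviour seen in the unannealed toroidal simulations of 1996 holds for all network sizes and in all dimensions.

The constants in Theorem 2(ii) come from compactness, and we have not estimated their dependence on $N$. Nor have we determined the probabilities with which the different lattices are selected. Networks on a disk, driven by rotations and dilations, are outside the scope of the argument.

## APPENDIX: PROOF OF CONVERGENCE FOR N POINTS ON A FLAT TORUS

Lemmas 1–5 are deterministic. They show that every compact family of configurations preserved by the learning rule contains a lattice. Lemma 6 deduces that the random network comes arbitrarily close to a lattice, and Lemma 7 bounds the probability that it is then disrupted. Theorem 2 follows by combining the last two.

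### Preliminaries

A *site* of a multiset is a point of its support. A multiset is *simple* if every site has multiplicity one, and *symmetric* if a nonzero translation of $\mathbb T$ preserves it. Let $\operatorname{sep}(X)$ be the least distance between distinct sites of $X$ in $\mathbb R^d$. For simple $X$, call $\theta$ *regular* if each input has a unique nearest point.

An *invariant family* is a nonempty, compact, translation-invariant set $\mathcal K$ of $N$-point multisets in $\mathbb T$ that is closed under two moves:

**(M1)** For simple $X$ and regular $\theta$, apply (1).

**(M2)** For any $X$ and $|\theta|<\operatorname{sep}(X)/2$, move one point from each site $p$ to $p+\alpha\mu(p)\theta$, where $\mu(p)$ is the multiplicity of $p$.

We prove by induction on $N$, for all tori at once, that every invariant family contains a lattice configuration. The case $N=1$ is trivial. **Until the end of Lemma 5, suppose that $N\ge2$, that the assertion holds for fewer points, and that $\mathcal K$ is an invariant family containing no lattice configuration.**

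Then *no member of $\mathcal K$ is symmetric*. Indeed, a symmetric member is periodic under a lattice $\Lambda'\supsetneq\Lambda$. Both moves preserve this periodicity, so the $\Lambda'$-periodic members form an invariant family on $\mathbb R^d/\Lambda'$ with fewer points. By induction, one of them would be a lattice configuration.

### Coincident units

**LEMMA 1.** *Every member of $\mathcal K$ is simple.*

*Proof.* Suppose not. For small $\theta\ne0$, (M2) lowers each multiplicity greater than one by one and creates only simple sites. So if a nonsimple member has $k$ sites of maximal multiplicity, then $\mathcal K$ has a member consisting of a set $S$ of simple sites and a set $D$ of $k$ double sites. Write $[S,D]$ for the multiset made of $S$ and two copies of $D$. Take $k\ge1$ as small as possible.

*Step 1: sliding.* We claim that if $D+st$ avoids $S$ for $0\le s<1$, then $[S,D+t]\in\mathcal K$.

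Since $\mathcal K$ is closed, we may assume avoidance at $s=1$ too. Put $\theta=-t/(\alpha n)$ with $n$ large. Apply (M2) once and then (M1) $n-1$ times, always with this $\theta$. The first move splits each double site into $p,p+v$, with $v=2\alpha\theta$. At each later move both inputs of the pair go to $p+v$. Thus $p$ stays fixed, and $v$ becomes $v+\alpha(2\theta-v)$, which remains strictly between $0$ and $2\theta$. The simple sites move by $-t$ in total. Let $n\to\infty$ and translate by $t$.

*Step 2: if $k\ge2$, then $S\ne\emptyset$.* Suppose that $S$ is empty, so that $k=N/2$. The set $D$ is not a coset, because $[\emptyset,D]$ is not symmetric.

Let $\theta$ be regular for the $k$-unit network $D$, and let $e$ be a vector orthogonal to none of its residuals. By (M2), $D\cup(D+\varepsilon e)\in\mathcal K$ for small $\varepsilon>0$. Apply (M1) with $\theta$ and let $\varepsilon\to0$. We obtain a member of $\mathcal K$ in which each $p\in D$ is replaced by the two points

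$$p+2\alpha\sum_{r\cdot e>0}r,\qquad p+2\alpha\sum_{r\cdot e<0}r. \tag{A.1}$$

The sums are over the residuals $r$ in the cell of $p$. A cell with no input yields a multiple site. If we also obtain a simple site, there are fewer than $N/2$ sites of maximal multiplicity, contrary to the choice of $k$.

Let $d\ge2$. By Theorem 1, some regular $\theta$ is nonbijective for $D$. Travel to it from near $0$, crossing one at a time the hyperplanes on which ties occur. At a crossing, a convex cell can be entered through only one facet, and hence from only one neighbouring cell. Just after bijectivity first fails, therefore, some cell is empty and no cell has more than two inputs. Perturb $\theta$ so that the residuals in some occupied cell, say that of $p$, are linearly independent. Choose $e$ to have positive inner product with them. Then one of the points (A.1) remains at $p$. Every point that receives an input depends nontrivially on $\theta$, so after a further perturbation $p$ is a simple site.

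Let $d=1$. Take $\theta$ slightly above $g/2$, where $g$ is the smallest gap of $D$. Some cell is empty, since the gaps are not all equal. If some cell has exactly one input, we obtain a simple site as before. Otherwise $D$ consists of pairs $p-g,p$ separated by larger gaps. The cell of $p-g$ is then empty, and the points (A.1) for $p$ are close to $p\pm\alpha g$. Each gap contains exactly one of these points, so they are simple.

*Step 3: $k=1$.* By Step 2 we may assume $S\ne\emptyset$. Slide $D$ in a direction $t$ until it first meets $S$, at $E=D+s_1t$. The triple sites of $[S,E]$ are the points of $S\cap E$, so minimality of $k$ gives $E\subset S$. Applying (M2) and translating by $-\alpha\theta$ gives

$$[S_\theta,E-\alpha\theta]\in\mathcal K,\qquad S_\theta=(S\setminus E)\cup(E+2\alpha\theta), \tag{A.2}$$

for $0<|\theta|<\operatorname{sep}(S)/2$.

Take $\theta=-\varepsilon t$, continue sliding by Step 1, and let $\varepsilon\downarrow0$. This shows that $[S,D+st]\in\mathcal K$ up to the next contact. A bounded segment has finitely many contacts. Consequently, for every $t$, we have $[S,D+t]\in\mathcal K$, and $D+t$ is either disjoint from $S$ or contained in it.

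It follows that $S$ is invariant under the group generated by $D-D$. The same reasoning applies to $S_\theta$ in (A.2). For small $\theta\ne0$, the set $S_\theta\setminus S=E+2\alpha\theta$ is therefore invariant, and so is $D$. Since $[S,D]$ is not symmetric, the group is trivial and $k=1$.

*Step 4: building a lattice.* Consider the $(N-2)$-point sets $S$ such that $[S,\{p\}]\in\mathcal K$ for all $p$. They form a nonempty closed subset of the connected space of $(N-2)$-point subsets of $\mathbb T$. By (A.2) and Step 3, any one point of such an $S$ can be moved by any vector shorter than $\alpha\operatorname{sep}(S)$. The subset is thus also open, so $S$ and $p$ can be chosen freely.

Rescale so that a shortest nonzero vector of $\Lambda$ has length $N$. Identify the closed geodesic along it with $\mathbb R/N\mathbb Z$. Distinct lifts of this geodesic are at least $\sqrt3N/2>1$ apart, so they do not interact in the following moves.

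On the geodesic, take $S=\{2,\dots,N-1\}$ and $p=1/2$. Split $p$ by (M2) into a pair of small length $a$, and then use $\theta=\pm1/3$ repeatedly. As long as the other gaps exceed $2/3$, each move replaces $a$ by $a+\alpha(2/3-a)$. It also shifts the midpoint of the pair by $\mp\alpha a/2$ relative to $S$.

For $N\ge3$, the pair starts at the centre of an interval of length 3 between points of $S$. Choose each sign to move the midpoint towards that centre. Its offset stays at most $a/2$, so the two adjacent gaps stay in $[3/2-a,3/2]\subset(5/6,3/2]$. For $N=2$, the only other gap is $2-a$. In both cases the moves can be continued until every gap $\gamma_j$ lies in $[3/5,3/2]$.

Now $\theta=4/5$ sends each input to the next unit and replaces $\gamma_j$ by $(1-\alpha)\gamma_j+\alpha\gamma_{j-1}$. Under repetition, the gaps stay in that interval and converge to 1. So $\mathcal K$ contains a lattice configuration, a contradiction. □

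### Rigid and free differences

By Lemma 1 and compactness, there is $\delta>0$ with $\operatorname{sep}(X)\ge\delta$ throughout $\mathcal K$. From now on we label the units.

Let $W\subset\mathbb R^N$ be a subspace containing the constant vector $\mathbf 1$. Write $W^d$ for the displacements $(\xi_1,\dots,\xi_N)$ whose $d$ coordinate vectors all lie in $W$, and set

$$\mathcal K_W=\{x:\ x+\xi\in\mathcal K\text{ for all sufficiently small }\xi\in W^d\}.$$

This is nonempty for $W=\mathbb R\mathbf 1$. **Fix $W$ of maximal dimension with $\mathcal K_W\neq\emptyset$.**

For $x\in\mathcal K_W$ and regular $\theta$, the update is affine near $(x,\theta)$. In each coordinate its linear part is the map $M:W\times\mathbb R\to\mathbb R^N$ given by

$$M(z,c)_j=z_j+\alpha\sum_{\sigma(i)=j}(z_i-z_j+c). \tag{A.3}$$

The updated state lies in $\mathcal K_{\operatorname{im}M}$, and $M(\mathbf 1,0)=\mathbf 1$. By maximality,

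$$\ker M\ne0. \tag{A.4}$$

Put $i$ and $j$ in the same *class* if $z_i=z_j$ for all $z\in W$. Then

$$\text{if $\sigma$ maps each class into itself, it is a bijection.} \tag{A.5}$$

Indeed, in that case $M(z,c)=z+\alpha cm$, where $m_j=|\sigma^{-1}(j)|$. By (A.4), $m\in W$. So $m$ is constant on each class, and its average there is 1. By (A.5) and Theorem 1, there are at least two classes.

A *difference* is the vector from one point of $X\subset\mathbb R^d$ to another, or to itself. If the points belong to units $i$ and $j$, its *functional* is $\ell(z)=z_j-z_i$, $z\in W$. The difference is *rigid* if $\ell=0$, and *free* otherwise. Call $x$ *generic* if:

- equal differences have equal functionals;
- for each free difference $v$, distinct rigid differences have distinct distances from $v/2$.

On any family $x+W^d$, rigid differences are constant and free differences are affine maps onto $\mathbb R^d$. Almost every member of the family is therefore generic.

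Let $B(v)$ be the closed ball with diameter $[0,v]$. Thus

$$u\in B(v)\iff |u|^2+|v-u|^2\le|v|^2. \tag{A.6}$$

A *$v$-link* is a pair $p,p+v\in X$, with *tail* $p$ and *head* $p+v$. Let $T$, $H$ and $R$ be the sets of units that are tails, heads and neither, respectively. A free difference $v$ is *exposed* if $B(v)$ contains no other free difference and, for each $v$-link, $p+B(v)$ contains no third point of $X$. If $v$ is exposed, so is $-v$.

**LEMMA 2.** *Let $v$ be exposed in a generic state $x\in\mathcal K_W$. Then $T\cap H=\emptyset$ and $\mathbf 1_T,\mathbf 1_H\in W$.*

*Define the push along $v$ as the limit of the update with $\theta=(\frac12+\varepsilon)v$ as $\varepsilon\downarrow0$. The pushed state lies in $\mathcal K_W$. The push fixes $T\cup H$. On $R$, its assignment $\sigma$ permutes each class, and unit $\sigma(i)$ moves by $\alpha(v/2-u_i)$, where $u_i\in B(v)$ is rigid.*

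*Proof.* At $\theta=v/2$, every nearest point has $u_i\in B(v)$. For a tail there are exactly two choices, $0$ and $v$. For any other unit the choice is rigid, and it is unique by genericity.

At $(\frac12-\varepsilon)v$, the assignment therefore preserves classes, and is bijective by (A.5). On passing to $(\frac12+\varepsilon)v$, the only change is that each tail sends its input to its head. If $\ell$ is the functional of $v$, then

$$M(z,c)=z+\alpha c(\mathbf 1-\mathbf 1_T+\mathbf 1_H)-\alpha\ell(z)\mathbf 1_H. \tag{A.7}$$

The links form disjoint paths on the units. There are no cycles, since summing around one would give $\ell=0$.

Take a nonzero $(z,c)\in\ker M$, and put $l=\ell(z)$. By (A.7), $z$ equals $0$ at the start of a path, $\alpha(l-c)$ at its interior units, and $\alpha(l-2c)$ at its end. It also increases by $l$ along each link. A path of $k$ links thus gives $(k-\alpha)l=-2\alpha c$. If $c=0$, then $l=0$ and $z=0$. Hence $c\neq0$ and $l\ne0$.

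If $k\ge2$, the first interior unit also gives $(1-\alpha)l=-\alpha c$. This forces $k=2-\alpha$, which is impossible. So every path has one link, $T\cap H=\emptyset$, and

$$\mathbf 1+\frac z{\alpha c}=\mathbf 1_T-\frac{1+\alpha}{1-\alpha}\mathbf 1_H\in W.$$

Using $-v$ exchanges $T$ and $H$. The two resulting vectors are independent, so $\mathbf 1_T,\mathbf 1_H\in W$. In particular, $T$, $H$ and $R$ are unions of classes.

Since the heads are a translate of the tails, we have the following fact.

> (∗) If $u\neq0$ is a difference within a class contained in $T\cup H$, then some link $p,p+v$ has $p+u$ as a third point of $X$.

Such a $u$ cannot lie in $B(v)$, so $u_i=0$ for each head. A head thus receives the residuals $\theta$ and $\theta-v$, whose sum tends to zero. A tail receives nothing. This proves the description of the push.

For small $\xi\in W^d$, the links of $x+\xi$ still have a common vector, and that state can be pushed with the same assignment. The result lies in $\mathcal K$, which is closed. In each coordinate it depends on $\xi$ through

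$$z\mapsto z+\tfrac\alpha2\ell(z)\mathbf 1_R. \tag{A.8}$$

This is a bijection of $W$, because $\mathbf 1_R\in W$ and $\ell(\mathbf 1_R)=0$. So the pushed state lies in $\mathcal K_W$. □

**LEMMA 3.** *Almost every small perturbation along $W^d$ of a state in $\mathcal K_W$ is generic and has the following property for each exposed $v$. If it is pushed along $v$ for as long as $v$ remains exposed, then all resulting states are generic and $T,H,R$ do not change. If $R\ne\emptyset$, then $v$ ceases to be exposed after finitely many pushes.*

*Proof.* Each finite sequence of pushes is given by one of countably many affine maps, and these are invertible along $W^d$ by (A.8). Discarding a null set therefore makes all resulting states generic. In those states every $v$-link has functional $\ell$, and so runs from the original $T$ to the original $H$. These units have not moved, so the links are unchanged.

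Put $\Gamma=\Lambda/N!$. Discarding another null set, we may assume that the distances $|v/2-\gamma|$, $\gamma\in\Gamma$, are distinct. By Kronecker's theorem, the positive multiples of almost every vector are dense in $\mathbb T$. We may assume this of each $\alpha(v/2-\gamma)$.

Suppose that $R\ne\emptyset$ and that the pushes continue for ever. For $i\in R$, write $r_i=v/2-u_i$. After a push, the residual of input $i$ relative to its former winner is $(1-\alpha)r_i+\alpha r_{\sigma^{-1}(i)}$. Its new residual $r_i'$ is no longer than this, so

$$|r_i'|^2\le(1-\alpha)|r_i|^2+\alpha|r_{\sigma^{-1}(i)}|^2-\alpha(1-\alpha)|r_i-r_{\sigma^{-1}(i)}|^2. \tag{A.9}$$

Summing over $R$ and over time shows that $r_i-r_{\sigma^{-1}(i)}\to0$.

The sum of the $u_i$ around a cycle of $\sigma$ lies in $\Lambda$. Hence $u_i(n)=\gamma_i(n)+o(1)$, with $\gamma_i(n)$ in a fixed finite subset of $\Gamma$. By (A.9), $|r_i(n+1)|\le|r_i(n)|+o(1)$. As the distances $|v/2-\gamma|$ are distinct, $\gamma_i(n)$ is eventually a constant $\gamma_i$.

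The increments of $x_i$ therefore converge to $\alpha(v/2-\gamma_i)$. Finitely many multiples of this vector form an arbitrarily fine net in $\mathbb T$, so the trajectory of $x_i$ is dense. It then comes closer than $\delta$ to a stationary tail, a contradiction. □

### Shortest free differences

Let $\rho\ge\delta$ be the infimum of the lengths of free differences over $\mathcal K_W$. The vectors considered below have bounded length. Let $C$ bound the number of differences of such length in any state.

We shall use a *descent* within a set $\mathcal D$ of nonzero differences. Starting at $u\in\mathcal D$, replace the current vector $w$ by another member of $\mathcal D\cap B(w)$ for as long as possible. By (A.6) and the Cauchy–Schwarz inequality, this ends at a vector $u'$ with

$$\mathcal D\cap B(u')=\{u'\},\qquad |u'-u|^2\le C\big(|u|^2-|u'|^2\big). \tag{A.10}$$

**LEMMA 4.** *For every $\varepsilon>0$, some generic state in $\mathcal K_W$ has an exposed difference $v$ with $|v|<\rho+\varepsilon$ and $R=\emptyset$.*

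*Proof.* Choose a limit $v_*$ of free differences of states in $\mathcal K_W$, with $|v_*|=\rho$. Let $Q$ be the closed $s_0$-neighbourhood of $B(v_*)$. By (A.6) and compactness, we can take $s_0>0$ so small that, whenever $|v-v_*|\le s_0$ and $u\in Q$,

$$|u|\ge\delta\Rightarrow|u-v|<\rho,\qquad |u|\ge\rho\Rightarrow|u-v|<\delta. \tag{A.11}$$

For such $v$ we have $B(v)\subset Q$.

If $p,p+v$ is a free link of this kind in a state of $\mathcal K_W$, then $p+Q$ contains no third point $p+u$. For the first implication would put $p+u$ in the class of $p+v$. Then $u$ would be free, and the second implication would contradict the choice of $\delta$.

Call a class *inert* if none of its nonzero internal differences lies in $Q$. Internal differences occur with both signs, so none then lies in $-Q$ either. For a free difference $v$ of a generic state in $\mathcal K_W$, with $|v-v_*|\le s_0$, we now know three things:

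(a) It is exposed whenever $B(v)$ contains no other free difference.

(b) If it is exposed, all classes in $T\cup H$ are inert, by (∗).

(c) A push along $\pm v$ translates each inert class in $R$ by $\pm\alpha v/2$. In particular, inert classes stay inert.

Let $\nu(s)$ be the largest number of inert classes among states of $\mathcal K_W$ that have a free difference at distance less than $s$ from $v_*$. This function is monotone and integer-valued, so it has a constant value $\nu$ on some interval $(0,s_1]$, with $s_1\le s_0$. Fix $s>0$ with $s<\delta$ and $(C+2)s<s_1$. We may assume that $\varepsilon$ is as small as we please in terms of these constants.

Take a state $x$ with $\nu$ inert classes and a free difference at distance less than $\varepsilon$ from $v_*$. Perturb it as in Lemma 3, which does not affect inertness. Replace that difference by a shorter free difference within distance $s$, and repeat for as long as possible. We reach a free difference $v$ with

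$$|v|<\rho+\varepsilon,\qquad |v-v_*|<\varepsilon+Cs,$$

such that *$x$ has no shorter free difference within distance $s$ of $v$*. By (A.6), any other free difference in $B(v)$ would be shorter and within $O(\sqrt\varepsilon)$ of $v$. So $v$ is exposed.

Suppose $R\ne\emptyset$. Push along $v$ until it ceases to be exposed, and call the resulting generic state $x'$. By (a), $B(v)$ now contains another free difference. Descent among the free differences gives an exposed $u$ with

$$|u|<|v|,\qquad |u-v|=O(\sqrt\varepsilon)<s.$$

Consider a $u$-link, from unit $i$ to unit $j$. Since $0<|u-v|<\delta$, we have $i\notin T$ and $j\notin H$. Also, $u$ was not a free difference of $x$, so $i$ and $j$ have undergone different displacements. In particular, they are not both in $T\cup H$. Three cases remain.

*Both $i$ and $j$ lie in $R$.* By (c), one of their classes was not inert in $x$. Both are inert in $x'$, by (b) applied to $u$. Thus $x'$ has more than $\nu$ inert classes, while still having the free difference $v$. This is impossible.

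*$i\in H$ and $j\in R$.* The functional of $u$ takes the value $-1$ on $\mathbf 1_H$ and $0$ on $\mathbf 1_T$. By genericity, every $u$-link runs from $H$ to $R$. A push along $u$ therefore fixes $i$ and, by (b) and (c), moves the tail of its $v$-link by $\alpha u/2$. This produces the free difference $v-\alpha u/2$.

*$i\in R$ and $j\in T$.* In the same way, every $u$-link runs from $R$ to $T$. A push along $-u$ fixes $j$ and moves the head of its $v$-link by $-\alpha u/2$. Again we obtain $v-\alpha u/2$.

In the last two cases the new state is in $\mathcal K_W$, yet

$$|v-\alpha u/2|\le(1-\alpha/2)\rho+O(\sqrt\varepsilon)<\rho.$$

This contradicts the definition of $\rho$. Hence $R=\emptyset$. □

**LEMMA 5.** *Every invariant family contains a lattice configuration.*

*Proof.* We complete the induction by deriving a contradiction from the states of Lemma 4. Such a state has the form $Y\cup(Y+v)$, where $Y$ is the periodic set of tails, and all its $v$-links have the same functional.

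*The case $d=1$.* Take $v>0$, and let $g$ be the smallest gap from a head to the next tail. Since $v$ is exposed and $T\cap H=\emptyset$, we have $g>v$.

If all these gaps equal $g$, use $\theta=(v+g)/2$ repeatedly. Each move preserves the alternating pattern of gaps and multiplies $g-v$ by $1-2\alpha$. In the limit we obtain a lattice configuration in $\mathcal K$.

Otherwise, take $\theta$ slightly above $g/2$. The assignment splits the units into paths $0\to1\to\dots\to k$, in which the last unit also receives its own input. Each path begins and ends with a $v$-link, and some path has $k\ge3$. Put $b=\alpha/(1-\alpha)$. On a path, $M(z,c)=0$ reads

$$z_0=0,\qquad z_j=-b(z_{j-1}+c)\quad(0<j<k),\qquad z_k=-b(z_{k-1}+2c).$$

For $k\ge3$, this gives $(z_k-z_{k-1})-(z_1-z_0)=(-b)^kc$. The left side vanishes for $z\in W$. So $c=0$, and then $z=0$ on every path, contrary to (A.4).

*The case $d\ge2$.* Put $\Delta=Y-Y$. This is a discrete set, symmetric about $0$, whose nonzero elements have length at least $\delta$. Let $x(w)$ be the state with tails at $Y$ and their heads at $Y+w$. Its differences are the elements of $\Delta$ and the *cross differences* $\Delta\pm w$. The cross differences are free.

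Let $\mathcal O$ be the open set of $w\ne0$ for which $B(w)$ avoids the three sets

$$\Delta\setminus\{0\},\qquad(\Delta\setminus\{0\})+w,\qquad\Delta-w.$$

Then $v\in\mathcal O$, because $v$ is exposed and $T\cap H=\emptyset$.

Suppose that $w\in\mathcal O$ and $x(w)\in\mathcal K_W$, and let $h$ be small with $h\cdot w>0$. For $\theta=w/2+h/(2\alpha)$, both inputs of each pair go to its head, and the updated state is $x(w+h)$. The image of $M$ is $W$, by (A.7), so this state is again in $\mathcal K_W$. The permitted size of $h$ is uniform on compact subsets of $\mathcal O$. Thus $x(w)\in\mathcal K_W$ along any polygonal path from $v$ on which $|w|$ has positive one-sided derivatives, until the path leaves $\mathcal O$.

Let $t_0$ be a shortest nonzero element of $\Delta$. Choose such a path as follows. First spiral from $v$ to a positive multiple of $t_0$, keeping $|w|<\rho+\varepsilon$. If the path is still in $\mathcal O$, this multiple is shorter than $t_0/2$, since $st_0\notin\mathcal O$ for $s\ge1/2$. In that case, continue straight to a point within $\varepsilon$ of $t_0/2$ in the interior of the ball with diameter $[t_0/2,t_0]$. There $t_0-w\in B(w)$, so the path has left $\mathcal O$. As $d\ge2$, we can choose the whole path to avoid the discrete set $\Delta/2$.

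Let $w_1$ be its first point outside $\mathcal O$. Up to and including $w_1$,

$$|t-w|\ge|w|-2\varepsilon\qquad(t\in\Delta). \tag{A.12}$$

On the spiral this follows from the definition of $\rho$. On the last segment it follows from $|w|\le|t_0|/2+\varepsilon$. Also, $|w|$ is bounded independently of $\varepsilon\le1$, since $\Lambda\subset\Delta$.

A nonzero $t\in\Delta\cap B(w_1)$ would satisfy $|t-w_1|^2\le|w_1|^2-\delta^2$, contradicting (A.12) for small $\varepsilon$. The condition $t+w_1\in B(w_1)$ is equivalent to $-t\in B(w_1)$, and so is excluded too. Hence some $u\in\Delta-w_1$ lies in $B(w_1)$. It differs from $w_1$, since $w_1\notin\Delta/2$. By (A.6) and (A.12), $|u|<|w_1|$ and $|u-w_1|=O(\sqrt\varepsilon)$.

Stop just before $w_1$, and perturb along $W^d$ to a generic state. The links have a common functional, so this state still has the form $Y\cup(Y+w)$, and we keep the same notation. Its cross differences are all longer than $|w|-3\varepsilon$. One of them is shorter than $w$ and within $O(\sqrt\varepsilon)$ of $w$. Descent among the cross differences gives a vector $u'$ with

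$$|u'|<|w|,\qquad|u'-w|=O(\sqrt\varepsilon),$$

and with no other cross difference in $B(u')$. Nor can $B(u')$ contain a nonzero $t\in\Delta$, since then

$$|t-w|\le\sqrt{|w|^2-\delta^2}+O(\sqrt\varepsilon)<|w|-3\varepsilon.$$

Thus $u'$ is exposed, and $u'\notin\Delta$. Also $u'\notin\Delta+w$, because $0<|u'-w|<\delta$. Every $u'$-link therefore runs from $H$ to $T$.

Let $T'\subset H$ be the nonempty set of tails of these links. By Lemma 2, $\mathbf 1_{T'}\in W$. Evaluating the common functional of the $w$-links on $\mathbf 1_{T'}$ shows that $T'=H$. Consequently $Y+w+u'=Y$.

Let $\varepsilon\to0$ and pass to a convergent subsequence. We obtain a member $Y\cup(Y+w)$ of $\mathcal K$ with $Y+2w=Y$. It is invariant under translation by $w$, and $w\notin\Lambda$ by Lemma 1. It is therefore symmetric, which is the required contradiction. □

### The random network

**LEMMA 6.** *For every $\varepsilon>0$ there are $n_0$ and $p_0>0$ such that, from any state, the network visits $U=\{\Phi<\varepsilon\}$ within $n_0$ steps with probability at least $p_0$.*

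*Proof.* Call a multiset *good* if such a bound holds, for some $n_0$ and $p_0$, for all states whose multisets lie in some neighbourhood of it. By compactness, it suffices to show that every multiset is good. The set $\mathcal K$ of multisets that are not good is compact and translation-invariant, and it contains no lattice configuration. By Lemma 5, it is empty if it is closed under (M1) and (M2).

Let $X\in\mathcal K$. There are states $x^n$, converging along a subsequence to a labelling of $X$, whose probabilities of visiting $U$ within $n$ steps tend to zero.

For (M1), the assignment at $(x^n,\theta')$ equals that at $(X,\theta)$ when $n$ is large and $\theta'$ is near $\theta$. So the first step from $x^n$ enters any given neighbourhood of the result of (M1) with probability bounded away from zero. That result cannot be good.

For (M2), pass to a further subsequence such that any two units approaching the same site either always coincide or have a limiting direction of separation. Suppose first that $\theta$ is orthogonal to none of these directions, and let $\theta'$ be near $\theta$. Since $|\theta'|<\operatorname{sep}(X)/2$, an input $y$ coming from near a site $p$ is won by a unit near $p$. For two such units,

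$$|y-x_j^n|^2-|y-x_i^n|^2=-2(x_j^n-x_i^n)\cdot(\theta'+o(1)).$$

For large $n$, all $\mu(p)$ inputs therefore rank these units in the same order, with coincident units ranked by index. One unit wins them all and moves by $\alpha\mu(p)\theta'+o(1)$. As before, the result of (M2) cannot be good. The remaining $\theta$ are covered because $\mathcal K$ is closed. □

Now consider a state with $\Phi(x)\le1$. Label its units by the subgroup $G=L/\Lambda$ of a nearest lattice configuration, and write

$$x_g=b+g+\eta_g,\qquad\sum_g\eta_g=0,\qquad\|\eta\|=\Phi(x).$$

Let $h(n)$ be the point of $L$ nearest to $\theta(n)$. Modulo $\Lambda$, the $h(n)$ are independent and uniform on $G$. Define $\eta(0)=\eta$ and

$$\eta_g(n)=(1-\alpha)\eta_g(n-1)+\alpha\eta_{g-h(n)}(n-1). \tag{A.13}$$

Say that step $n$ *fails* if some $h'\in L\setminus\{h(n)\}$ satisfies

$$|\theta(n)-h'|\le|\theta(n)-h(n)|+4\|\eta(n-1)\|.$$

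**LEMMA 7.** *Before the first failure, $x_g(n)=b(n)+g+\eta_g(n)$ for suitable $b(n)$. With $\beta=(\alpha^2+(1-\alpha)^2)^{1/2}<1$, we have $E\|\eta(n)\|\le\beta^n\Phi(x)$. Step $n+1$ fails with probability at most $C_0\beta^n\Phi(x)$, where $C_0$ depends only on $\mathbb T$ and $N$.*

*Proof.* If no failure has occurred, the triangle inequality shows that the input from $g$ is won by $g+h(n)$. Then (1) gives (A.13), with $b(n)=b(n-1)+\alpha(\theta(n)-h(n))$.

For a character $\chi$ of $G$, (A.13) multiplies the Fourier coefficient $\sum_g\chi(g)\eta_g$ by

$$1-\alpha+\alpha\chi(h(n)). \tag{A.14}$$

For $\chi\ne1$, the mean squared modulus of this factor is $\beta^2$. The coefficient for $\chi=1$ is zero. Parseval's identity gives $E\|\eta(n)\|^2=\beta^{2n}\Phi(x)^2$, and hence the bound on the mean.

Finally, $\|\eta(n)\|\le1$, since (A.13) does not increase the norm. A failure at step $n+1$ requires $\theta-h$, which is uniform on the Voronoi cell of $L$, to lie within $O(\|\eta(n)\|)$ of one of finitely many hyperplanes. Its conditional probability is thus at most $C_0\|\eta(n)\|$. One constant serves for all of the finitely many $L$. □

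**Proof of Theorem 2.** Choose $\varepsilon\in(0,1)$ with $C_0\varepsilon/(1-\beta)\le1/2$. Divide the process into rounds. In each round, wait until $\Phi<\varepsilon$, and then follow (A.13) until the first failure.

By Lemma 6, the waiting time has a geometric tail, uniformly in the state. By Lemma 7, the subsequent run first fails at its $(n+1)$th step with probability at most $C_0\varepsilon\beta^n$, and these bounds sum to at most $1/2$. So for small $c>0$ the duration $J$ of a round satisfies

$$E[e^{cJ};\,J<\infty]\le3/4$$

from every state. By the strong Markov property, there is almost surely a run that never fails. Summing a geometric series shows that its starting time $\tau$ has $E[e^{c\tau}]$ bounded uniformly in the initial state, if $c$ is small enough.

On the event $\tau=k\le n$, the irregularity $\Phi(x(n))$ is at most the norm of the solution of (A.13) started at time $k$. Hence

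$$E[\Phi(x(n))]\le(\max\Phi)\,P(\tau>n/2)+\sum_{k\le n/2}\varepsilon\beta^{n-k}.$$

This proves (ii).

If $\chi$ has order $q$, then $\chi(h(n))$ is uniform on the $q$th roots of unity, and

$$\prod_{\omega^q=1}(1-\alpha+\alpha\omega)=(1-\alpha)^q-(-\alpha)^q.$$

By the strong law of large numbers, the geometric mean of the moduli of the factors (A.14) tends to $\kappa_q$. If a factor can vanish, the product is eventually zero and $\kappa_q=0$. These statements hold almost surely for all $G$, all $\chi\neq1$ and all starting times at once, so they apply from time $\tau$.

Thus $\|\eta(n)\|^{1/n}$ tends to the largest $\kappa_{\operatorname{ord}\chi}$ among the characters whose coefficient is nonzero at time $\tau$, or to zero if there are none. The character group is isomorphic to $G$, so this limit is at most $\kappa(G)$.

For odd $q\ge3$, $\kappa_q$ is the $\ell^q$ norm of $(\alpha,1-\alpha)$, and so is at most $\kappa_3$. For even $q$, we have $\kappa_q\le\max(\alpha,1-\alpha)\le\kappa_3$. Since $\kappa_3<1$, it follows that $\eta(n)\to0$, which proves (i). The lattice configurations form finitely many disjoint compact translation orbits, so eventually $\Phi(x(n))=\|\eta(n)\|$. This proves (iii).

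For each map $\sigma$ of $\{1,\dots,N\}$ to itself, consider the determinant of $z\mapsto M(z,0)$ on $\mathbb R^N$. It is a polynomial in $\alpha$ with value 1 at $\alpha=0$. Let $\mathcal E_N$ be the finite set of roots of these polynomials in $(0,1)$.

For $\alpha\notin\mathcal E_N$ and almost every $\theta$, the update is piecewise affine in $x$, off a null set, with invertible linear parts. A uniformly distributed initial state therefore has an absolutely continuous law at every time. The states in which some nontrivial Fourier coefficient vanishes form a null set, so almost surely none vanishes at time $\tau$. The limit in (5) then equals $\kappa(G)$, and Fubini's theorem gives the last assertion. □

**Note.** While the units are distinct, our rule agrees almost surely with the original rule that discards tied inputs. Theorem 2 therefore holds for that rule whenever collisions have probability zero. By the last paragraph of the proof, this is so for $\alpha\notin\mathcal E_N$ and almost every initial state.

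It is also so for every initial state with distinct units when $\alpha\le2/N$. Two units receiving different numbers of inputs collide only for a null set of $\theta$. Two units receiving the same number $m$ have $\alpha m\le\alpha N/2\le1$, so each stays in the interior of its own Voronoi cell.
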